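\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumitem}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\def\rmi{\mathrm i}
\def\rme{\mathrm e}
\def\rmd{\mathrm d}
\def\1{\mathbf 1}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Y{\mathcal Y}
\def\cov{\mathrm{Cov}}
\def\tv{\mathrm{TV}}
\def\ee{\mathsf e}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Optimal rates of spectral estimation for long range dependent\\ trawl processes with an unknown seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Doukhan, Roueff and Rynkiewicz proved that kernel and Whittle estimators are consistent for long range dependent discrete time trawl processes. We determine how fast these, or any other, estimators can converge when the trawl sequence is non-increasing and the seed is only known to have the covariance of a L\'evy process and to satisfy the same moment bounds up to an order $p\geq4$. If the spectral density is exactly that of an ARFIMA$(0,d,0)$ process, $0<d<1/2$, the local minimax rate for $d$ is $n^{-1/2}$ if and only if $p>4(1-d)/(1-2d)$. We find this rate for every $p\geq4$ and show that the Whittle estimator attains it. For $p=4$ it is $n^{-(1-d)/(2-d)}$, and for every estimator there is a single integer-valued process of the class on which it is not $\sqrt n$-consistent. Under weaker power-law conditions on the trawl sequence, we also obtain matching upper and lower bounds for the memory parameter, the covariances and the spectral density at a frequency in $(0,\pi)$. The slow rates are caused by rare bursts, which can be inserted in a Poisson seed without changing its covariance.
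\end{abstract}

\medskip
\noindent{\it Keywords:} trawl processes; long memory; minimax lower bounds; Whittle estimator

\noindent{\it MSC:} 62M15; 62M10; 62C20

\section{Introduction}\label{sec:intro}

Let $(\gamma_k)_{k\in\Z}$ be independent copies of a \emph{seed process} $\gamma=\{\gamma(u),\,u\geq0\}$, and let $a=(a_j)_{j\geq0}$ be a \emph{trawl sequence}. In this paper trawl sequences are non-negative, non-increasing and summable. The associated \emph{discrete time trawl process}, introduced in \cite{DJLS} after the continuous time model of \cite{BLSV14}, is
\begin{equation}\label{eq:trawl}
X_k=\sum_{j=0}^\infty\gamma_{k-j}(a_j)\;,\qquad k\in\Z\;.
\end{equation}
We regard the law of the seed as unknown, subject to the following condition, in which $p\geq4$.
\begin{enumerate}[label=(A-\arabic*),series=hyp]
\item\label{A:seed} For all $u,v\geq0$,
$$
\cov(\gamma(u),\gamma(v))=u\wedge v\;,\qquad|\E\gamma(u)|\leq Mu\;,\qquad\E|\gamma(u)-\E\gamma(u)|^p\leq M(u+u^{p/2})\;.
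$$
\end{enumerate}
Every L\'evy process with unit variance and a finite $p$-th moment satisfies \ref{A:seed} for some $M$. Write $b_l=a_{l-1}-a_l$ for $l\geq1$. Under \ref{A:seed}, the covariance function and the spectral density of $X$ do not depend on the seed:
\begin{equation}\label{eq:rf}
r(k)=\sum_{j\geq|k|}a_j=\sum_{l\geq1}(l-|k|)_+\,b_l\;,\qquad
f(\lambda)=\frac1{2\pi}\sum_{l\geq1}b_l\,\frac{|1-\rme^{\rmi l\lambda}|^2}{|1-\rme^{\rmi\lambda}|^2}\;.
\end{equation}
We consider three conditions on the trawl sequence. Each involves an exponent $\alpha\in(1,2)$, or equivalently a memory parameter $d=1-\alpha/2\in(0,1/2)$.
\begin{enumerate}[resume*=hyp]
\item\label{A:np} For all $l\geq1$, $b_l\leq B\,l^{-\alpha-1}$.
\item\label{A:sp} For some $c\in[1/B,B]$ and all $j\geq0$, $|a_j-c(j+1)^{-\alpha}|\leq B(j+1)^{-\alpha-1}$.
\item\label{A:p} For some $c\in[1/B,B]$, $f=cf_d$, where $f_d(\lambda)=(2\pi)^{-1}|1-\rme^{\rmi\lambda}|^{-2d}$.
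\end{enumerate}
Both \ref{A:sp} and the ARFIMA$(0,d,0)$ condition \ref{A:p} imply \ref{A:np} with a larger $B$; for the latter see~(\ref{eq:w}) below.

Estimation of $r$, $f$ and $d$ from $X_1,\dots,X_n$ for general seeds was studied by Doukhan, Roueff and Rynkiewicz \cite{DRR}. Using moments of order four or six, they bound the errors of the empirical covariances and of the smoothed periodogram. They also prove that a Whittle estimator of $d$ is consistent, without a rate. It is natural to expect the rate $n^{-1/2}$, at least in the parametric model \ref{A:p}. This is the rate for Gaussian and linear processes \cite{FT,GS}, and for fractionally integrated white noise under short range dependence conditions of order four on the noise \cite{Shao}.

We show that this expectation is wrong, whatever the estimator, and we find the correct rates. Set
$$
\kappa=\frac p{p-2}\in(1,2]\;.
$$
The optimal rates are $n^{-s}$, with $s$ given below. When $\alpha=\kappa$, $n$ must be replaced by $n/\ln n$ in the last two rows.
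\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}\hline
Target&Trawl sequence&Exponent $s$&Value for $p=4$\\\hline
$r(k)$&\ref{A:np}&$1-1/\alpha$&$1-1/\alpha$\\
$f(\lambda_0)$, $0<\lambda_0<\pi$&\ref{A:np}&$\alpha/(\alpha+\max(\alpha+1,2\kappa))$&$\alpha/(\alpha+4)$\\
$d$&\ref{A:sp}&$\alpha/(\alpha^2+\alpha+\max(\alpha,\kappa))$&$\alpha/(\alpha^2+\alpha+2)$\\
$d$&\ref{A:p}&$\alpha/(\alpha+\max(\alpha,\kappa))$&$\alpha/(\alpha+2)$\\\hline
\end{tabular}
\end{center}
In the first, second and fourth rows, the rate is attained by the estimators of \cite{DRR}. In the third it is attained by a ratio of differences of empirical covariances. The last row shows that $\sqrt n$-consistency requires $p>2\alpha/(\alpha-1)$. Four moments are never enough under long memory, six are enough exactly when $d<1/4$, and no finite number is enough for all $d$.

The slow rates have the following origin. A seed of Poisson type emits pulses, and $X$ is their superposition. The covariance of the seed depends on the delay between the emission of a pulse and its actual start, whereas the law of $X$ does not. This allows us to replace some of the many short pulses of a Poisson seed by rare, delayed, oscillating bursts, while keeping the covariance $u\wedge v$ exactly. A sample that contains no burst then looks like a sample with another value of $d$.

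Let us describe the closest earlier work. Giraitis and Taqqu \cite{GT} showed that the Whittle estimator need not be $\sqrt n$-consistent for polynomials of a Gaussian process. Their result concerns one estimator, and does not exclude better ones. The lower bounds for the memory parameter in \cite{GRS,Soulier} are semi-parametric and use Gaussian processes. Fa\"y, Roueff and Soulier \cite{FRS} obtained rates for a wavelet estimator in the infinite source Poisson model, and left their optimality open. For trawl processes driven by a L\'evy basis, composite likelihood is studied in \cite{BLSV23}, and Sauri and Veraart \cite{SV} observe that quadratic forms of the increments are little affected by long memory. We also work with increments. To our knowledge, no minimax rate has been published for trawl processes with general seeds. Our lower bounds use Le Cam's method \cite{Tsybakov} and two classical ideas: hiding a contribution on a rare event, as for the mean of a heavy-tailed law (see \cite{DLLO}), and modifying a tail exponent beyond a threshold, as in \cite{HW}. What is new is a construction that does this within the constraints \ref{A:seed} and \ref{A:p}.

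Section~\ref{sec:main} states the results. Section~\ref{sec:ex} constructs the integer-valued seeds behind the lower bounds, and Section~\ref{sec:sq} gives two inequalities from which the upper bounds follow. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} discusses their scope.

\section{Main results}\label{sec:main}

We fix $p\geq4$, $B\geq3$ and $M\geq M_p$. Here $M_p$ depends only on $p$, and is large enough for Brownian motion and the seeds of Lemma~\ref{lem:seed} to satisfy \ref{A:seed}. A \emph{count seed} is a seed with values in $\N=\{0,1,\dots\}$ and infinitely divisible finite dimensional laws.

\begin{Def}
Let $\mathcal P_n$ be classes of trawl processes and let $\vartheta$ be a real parameter. An estimator $\hat\vartheta_n$ \emph{attains the rate} $v_n$ over $\mathcal P_n$ if
$$
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\P(|\hat\vartheta_n-\vartheta|>t\,v_n)=0\;.
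$$
We call $v_n$ a \emph{lower rate} over $\mathcal P_n$ if there is $\eta>0$ such that, for all large $n$ and all estimators $\tilde\vartheta_n$ based on $X_1,\dots,X_n$,
$$
\sup_{\mathcal P_n}\P(|\tilde\vartheta_n-\vartheta|\geq\eta\,v_n)\geq1/4\;.
$$
\end{Def}

Let $\bar X_n$ be the sample mean. Set $Y_t=X_t-\bar X_n$ for $1\leq t\leq n$, and $Y_t=0$ otherwise. The empirical covariances and the periodogram are
$$
\hat r_n(k)=\frac1n\sum_{t\in\Z}Y_tY_{t+k}\;,\qquad I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t\in\Z}Y_t\rme^{-\rmi t\lambda}\Big|^2\;.
$$

\subsection{Second order estimation}

Fix $\lambda_0\in(0,\pi)$. Let $\varphi$ be a real, even, infinitely differentiable function supported in $[-1/2,1/2]$, with $\int\varphi^2=1$. We use the kernel estimator of \cite{DRR} with kernel $\varphi^2$:
$$
\hat f_{n,\beta}(\lambda_0)=\frac1\beta\int I_n(\lambda)\,\varphi^2\Big(\frac{\lambda-\lambda_0}\beta\Big)\,\rmd\lambda\;,\qquad0<\beta\leq\lambda_0\wedge(\pi-\lambda_0)\;.
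$$

\begin{theo}\label{th:second}
Let $\alpha\in(1,2)$, and let $\mathcal P$ be the class of trawl processes satisfying \ref{A:seed} and \ref{A:np}.
\begin{enumerate}[label=(\roman*)]
\item We have $\sup_{\mathcal P}\sup_{k\geq0}\E|\hat r_n(k)-r(k)|\leq C\,n^{1/\alpha-1}$. For each fixed $k$, $n^{1/\alpha-1}$ is a lower rate for $r(k)$ over $\mathcal P$.
\item We have
\begin{equation}\label{eq:kernel}
\sup_{\mathcal P}\E|\hat f_{n,\beta}(\lambda_0)-f(\lambda_0)|\leq C\left(\beta^\alpha+(n\beta)^{-1/2}+n^{-1}\beta^{-2}+n^{-\alpha/(\alpha+2\kappa)}\right)\;.
\end{equation}
Hence, for $\beta=n^{-1/(2\alpha+1)}$, the kernel estimator attains the rate
$$
n^{-\alpha/(2\alpha+1)}\vee n^{-\alpha/(\alpha+2\kappa)}\;.
$$
This is also a lower rate for $f(\lambda_0)$ over $\mathcal P$.
\end{enumerate}
\end{theo}

The first term in the maximum is the usual rate for a Gaussian process whose spectral density has smoothness $\alpha$. The second is larger when $p<2(\alpha+1)/(\alpha-1)$, which holds for all $\alpha\in(1,2)$ if $p\leq6$.

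\begin{Rem}
On this class, Theorem~1 and Corollaries~1 and~2 of \cite{DRR} give the bounds $n^{-s_0/2}$ for the covariances and $n^{-s_0/2}\beta^{-1}$ for the deviation of the kernel estimator, with $s_0=(\alpha-1)/4$ if $p=4$ and $s_0=(\alpha-1)/2$ if $p=6$. Take $p=4$ and $\alpha=3/2$. After balancing with the bias $\beta^\alpha$, these bounds give $n^{-1/16}$ and $n^{-3/80}$. The optimal rates are $n^{-1/3}$ and $n^{-3/11}$.
\end{Rem}

\subsection{Parametric Whittle estimation}

Since $\int_{-\pi}^\pi\ln f_d$ does not depend on $d$, the Whittle estimator of \cite{DRR} in the model \ref{A:p} is a minimizer $\hat d_n$ over $t\in[0,1/2]$ of
$$
Q_n(t)=\int_{-\pi}^\pi I_n(\lambda)\,|1-\rme^{\rmi\lambda}|^{2t}\,\rmd\lambda\;.
$$
For $x\geq2$, define
\begin{equation}\label{eq:rho}
\rho_\alpha(x)=\begin{cases}x^{-\alpha/(\alpha+\kappa)}&\text{if }\alpha<\kappa\;,\\(x/\ln x)^{-1/2}&\text{if }\alpha=\kappa\;,\\x^{-1/2}&\text{if }\alpha>\kappa\;.\end{cases}
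\end{equation}
This rate depends on the parameter to be estimated, so we state the result locally.

\begin{theo}\label{th:whittle}
Let $\alpha_0\in(1,2)$. Let $\mathcal P_n$ be the class of trawl processes satisfying \ref{A:seed} and \ref{A:p} with $|\alpha-\alpha_0|\leq1/\ln n$. The Whittle estimator $\hat d_n$ attains the rate $\rho_{\alpha_0}(n)$ over $\mathcal P_n$. This is a lower rate for $d$, even over the subclass with count seeds and $c=1$.
\end{theo}

In a minimax bound the unfavorable process may change with $n$. The next result shows that each estimator also fails on a fixed process.

\begin{theo}\label{th:fixed}
Let $I$ be a non-empty open interval whose closure lies in $(1,\kappa)$. There is $\eta_0>0$ with the following property. For every sequence of estimators $(\tilde d_n)$, there are $\alpha\in I$ and a trawl process, with a count seed satisfying \ref{A:seed} and with spectral density $f_d$, $d=1-\alpha/2$, such that
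$$
\limsup_{n\to\infty}\P\left(|\tilde d_n-d|\geq\eta_0\,n^{-\alpha/(\alpha+\kappa)}\right)\geq1/4\;.
$$
\end{theo}

For $p=4$, the interval $(1,\kappa)$ is the whole long memory range. The process in Theorem~\ref{th:fixed} is ergodic by \cite[Lemma~1]{DRR}, so the consistency theorem of \cite{DRR} applies to it.

\subsection{Estimation of the trawl exponent}

Condition \ref{A:sp} is a uniform version of the assumption $a_j=cj^{-\alpha}(1+O(j^{-1}))$ used for broadband estimation in \cite[Section~3.3]{DRR}. For an integer $T\geq1$, let
$$
\check d_{n,T}=\frac12+\frac12\log_2\frac{\hat r_n(2T)-\hat r_n(4T)}{\hat r_n(T)-\hat r_n(2T)}\;,
$$
with $\check d_{n,T}=0$ when this expression is undefined.

\begin{theo}\label{th:semi}
Let $\alpha_0\in(1,2)$. Let $\mathcal P_n$ be the class of trawl processes satisfying \ref{A:seed} and \ref{A:sp} with $|\alpha-\alpha_0|\leq1/\ln n$. Let $T_n$ be the integer part of
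$$
n^{\alpha_0/(\alpha_0^2+\alpha_0+\kappa)}\ \text{ if }\alpha_0<\kappa\;,\qquad(n/\ln n)^{1/(\alpha_0+2)}\ \text{ if }\alpha_0=\kappa\;,\qquad n^{1/(\alpha_0+2)}\ \text{ if }\alpha_0>\kappa\;.
$$
Then $\check d_{n,T_n}$ attains the rate $1/T_n$ over $\mathcal P_n$. This is a lower rate for $d$, even over the subclass with count seeds.
\end{theo}

\section{Examples of count seeds with uncorrelated increments}\label{sec:ex}

In this section all trawl sequences are strictly decreasing. We write $\tv$ for the total variation distance, with values in $[0,1]$.

\subsection{Seeds built from pulses}

A \emph{pulse} is a non-zero, finitely supported map $y:\N\to\N$. Let $\Y$ be the countable set of pulses. The \emph{length} $|y|$ is the number of integers in the smallest interval containing the support of $y$. Two pulses have the same \emph{shape} if they are translates of each other. For a measure $\nu$ on $\Y$, we denote by $\bar\nu$ its image on the set of shapes. For a signed measure we set $\|\nu\|=\sum_y|y|\,|\nu(y)|$.

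Write $\nabla y(l)=y(l-1)-y(l)$ for $l\geq1$. The simplest pulses are the \emph{sessions} $s_l=\1_{[0,l)}$, $l\geq1$, for which $\nabla s_l$ is the $l$-th unit vector $\ee_l$.

\begin{Def}
A measure $\nu$ on $\Y$ is \emph{admissible} for $a$ if, for all $l,m\geq1$ and $j\geq0$,
\begin{equation}\label{eq:adm}
\int\nabla y(l)\,\nabla y(m)\,\nu(\rmd y)=b_l\1_{\{l=m\}}\;,\qquad\int y(j)^p\,\nu(\rmd y)\leq2^pa_j\;.
\end{equation}
\end{Def}

The series $y(j)=\sum_{l>j}\nabla y(l)$ is then orthogonal in $L^2(\nu)$. So the first condition gives $\int y(j)^2\,\rmd\nu=a_j$, and hence $\nu(\Y)\leq\sum_ja_j<\infty$. The basic example is $\nu_a=\sum_lb_l\delta_{s_l}$, which corresponds to the Poisson seed.

\begin{lem}\label{lem:seed}
Let $\nu$ be admissible for $a$. There is a count seed, satisfying \ref{A:seed} with a constant that depends only on $p$, such that $(\gamma(a_j))_{j\geq0}$ is the sum of the points of a Poisson process on $\Y$ with intensity $\nu$.

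Let $\P^n_\nu$ be the law of the corresponding sample $(X_1,\dots,X_n)$. If $\nu^0$ and $\nu^1$ are admissible, possibly for different trawl sequences, then
\begin{equation}\label{eq:tv}
\tv(\P^n_{\nu^0},\P^n_{\nu^1})^2\leq\sum_{\text{shapes }y}(n+|y|)\left(\sqrt{\bar\nu^1(y)}-\sqrt{\bar\nu^0(y)}\right)^2\leq(n+1)\,\|\nu^1-\nu^0\|\;.
\end{equation}
\end{lem}

\begin{proof}
Let $(y_i,x_i)$ be the points of a Poisson process on $\Y\times(0,1)$ with intensity $\Pi=\nu\otimes\mathrm{Leb}$. Each $u\in(0,a_0]$ is uniquely written as $a_l+\theta b_l$ with $l\geq1$ and $\theta\in(0,1]$. Set
$$
g_u(y,x)=y(l)+\nabla y(l)\1_{\{x\leq\theta\}}\;,\qquad\gamma(u)=\sum_ig_u(y_i,x_i)\;.
$$
Then $\gamma(a_j)=\sum_iy_i(j)$. The function $g_u$ equals $y(l-1)$ if $x\leq\theta$ and $y(l)$ otherwise, so it takes values in $\N$. By~(\ref{eq:adm}),
$$
\int g_ug_v\,\rmd\Pi=u\wedge v\;,\qquad\int g_u\,\rmd\Pi\leq\int g_u^2\,\rmd\Pi=u\;,\qquad\int g_u^p\,\rmd\Pi\leq2^pu\;.
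$$
Set $\gamma(0)=0$, and continue $\gamma$ beyond $a_0$ with the increments of an independent unit rate Poisson process. The same relations then hold for all $u,v\geq0$, on an enlarged space. By Kunita's inequality \cite[Theorem~4.4.23]{Applebaum}, the $p$-th absolute central moment of the Poisson integral of a function $g$ is at most $C_p\{(\int g^2\rmd\Pi)^{p/2}+\int|g|^p\rmd\Pi\}$. This gives \ref{A:seed}.

By~(\ref{eq:trawl}), $X$ is a superposition of translated pulses. The number of copies of the shape $y$ that start at a given time is Poisson with mean $\bar\nu(y)$, and these numbers are independent over shapes and starting times. For each shape, at most $n+|y|$ starting times affect the sample. The squared Hellinger distance $\int(\sqrt{\rmd P}-\sqrt{\rmd Q})^2$ dominates $\tv(P,Q)^2$ and is subadditive over products. For Poisson laws with means $x$ and $x'$ it is at most $(\sqrt x-\sqrt{x'})^2$. This proves the first inequality in~(\ref{eq:tv}). The second follows from $(\sqrt x-\sqrt{x'})^2\leq|x-x'|$.
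\end{proof}

\subsection{Inserting bursts in a Poisson seed}

A \emph{burst} is a pulse with $y(0)=0$. For a finitely supported measure $\mu$ on bursts, define
$$
H^\mu_{lm}=\int\nabla y(l)\,\nabla y(m)\,\mu(\rmd y)\;,\qquad h^\mu(T)=-\sum_{l\geq1}H^\mu_{l,l+T}\;,\quad T\geq1\;.
$$
The rows of $H^\mu$ sum to zero, because $\sum_m\nabla y(m)=y(0)=0$.

\begin{Def}
A \emph{pair} $(\mu,W)$ consists of such a measure $\mu$ and a finitely supported symmetric matrix $W$, with zero diagonal, such that $W_{lm}\geq|H^\mu_{lm}|$ for $l\neq m$. It \emph{fits} $a$ if, for all $l\geq1$,
\begin{equation}\label{eq:fit}
W_l:=\sum_mW_{lm}\leq b_l/4\;,\qquad\int y(l)^p\,\mu(\rmd y)\leq a_l\;.
\end{equation}
Its \emph{range} is the set of $l$ for which at least one of the two left-hand sides is non-zero. Its \emph{correction} is the signed measure
$$
\sigma(\mu,W)=\mu+\sum_{l<m}\left\{W_{lm}\,\delta_{s_l+s_m}+(W_{lm}+H^\mu_{lm})\,\delta_{s_m-s_l}\right\}-2\sum_lW_l\,\delta_{s_l}\;.
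$$
\end{Def}

\begin{lem}\label{lem:insert}
Let $\sigma_1,\sigma_2,\dots$ be the corrections of finitely or countably many pairs that fit $a$ and have disjoint ranges. Then $\nu=\nu_a+\sum_k\sigma_k$ is admissible for $a$.
\end{lem}

\begin{proof}
By~(\ref{eq:fit}), $\nu$ is non-negative, and remains so if the measures $\mu$ of the pairs are removed. We have $\nabla(s_m\pm s_l)=\ee_m\pm\ee_l$. So, for $l\neq m$, the integral of $\nabla y(l)\nabla y(m)$ against $\sigma(\mu,W)$ is
$$
H^\mu_{lm}+W_{lm}-(W_{lm}+H^\mu_{lm})=0\;.
$$
The integral of $\nabla y(l)^2$ is
$$
H^\mu_{ll}+\sum_{m\neq l}(2W_{lm}+H^\mu_{lm})-2W_l=\sum_mH^\mu_{lm}=0\;.
$$
For each $l$, at most two corrections charge pulses with $\nabla y(l)\neq0$. Hence $\nu$ inherits the first condition in~(\ref{eq:adm}) from $\nu_a$. Once the measures $\mu$ are removed, the remaining pulses take values in $\{0,1,2\}$. Therefore $\int y(j)^p\,\rmd\nu\leq a_j+2^{p-2}\int y(j)^2\,\rmd\nu\leq2^pa_j$.
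\end{proof}

The pulse $s_m-s_l$ has the shape of the session $s_{m-l}$. This is why a change of trawl sequence can be traded for a change of bursts, as the next lemma shows.

\begin{lem}\label{lem:exchange}
For $i=0,1$, let $(\mu^i,W)$ be a pair that fits $a^i$, with the same $W$, and let $\nu^i=\nu_{a^i}+\sigma(\mu^i,W)$. Then $\tv(\P^n_{\nu^0},\P^n_{\nu^1})^2\leq\Delta_n$, where
\begin{equation}\label{eq:Delta}
\Delta_n=2\sum_{T\geq1}(n+T)\frac{\big(b^1_T-b^0_T-h^{\mu^1}(T)+h^{\mu^0}(T)\big)^2}{b^0_T+b^1_T}+\sum_{y\in\Y}(n+|y|)\left(\sqrt{\mu^1(y)}-\sqrt{\mu^0(y)}\right)^2\;.
\end{equation}
\end{lem}

\begin{proof}
The measure $\bar\nu^i$ is the sum of three terms. The first is $\bar\mu^i$. The second comes from the pulses $s_l+s_m$ and does not depend on $i$. The third gives to the shape of $s_T$ the mass
$$
u^i_T=b^i_T-2W_T+\sum_l\big(W_{l,l+T}+H^{\mu^i}_{l,l+T}\big)\geq b^i_T/2\;.
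$$
The map $(x,x')\mapsto(\sqrt x-\sqrt{x'})^2$ is subadditive on $[0,\infty)^2$, so the three terms can be treated separately in~(\ref{eq:tv}), and $\bar\mu^i$ can be replaced by $\mu^i$. It remains to use $(\sqrt{u^1_T}-\sqrt{u^0_T})^2\leq(u^1_T-u^0_T)^2/(u^0_T+u^1_T)$.
\end{proof}

\subsection{Flat and flickering bursts}\label{sec:flicker}

Let $K,T\geq1$ be integers and let $A_K=\lceil K^{1/(p-2)}\rceil$, so that
\begin{equation}\label{eq:AK}
K^\kappa\leq KA_K^2\leq4K^\kappa\;,\qquad A_K^p\leq2^pK^\kappa\;.
\end{equation}
Let $S$ be uniform on $\{KT,\dots,2KT-1\}$, and consider
$$
y=A_K\sum_{i=0}^{K-1}\omega_i\,\1_{[S+iT,\,S+(i+1)T)}\;.
$$
Denote its law by $F_{K,T}$ when all $\omega_i$ equal $1$ (a \emph{flat} burst). Denote it by $G_{K,T}$ when the $\omega_i$ are i.i.d., uniform on $\{0,2\}$ and independent of $S$ (a \emph{flickering} burst). The mass at $y=0$ is discarded. In both cases $|y|\leq KT$.

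Given $S$, the matrix of second moments of $\nabla y$ is $A_K^2(\ee_{S+KT}-\ee_S)^{\otimes2}$ for a flat burst. For a flickering burst one must add $A_K^2\sum_i(\ee_{S+(i+1)T}-\ee_{S+iT})^{\otimes2}$. Hence
\begin{equation}\label{eq:hGF}
h^{G_{K,T}}-h^{F_{K,T}}=KA_K^2\,\1_{\{T\}}\;.
\end{equation}
In both conditional matrices, the absolute values in row $l$ sum to at most $4A_K^2$. This row vanishes unless $l\equiv S$ modulo $T$, an event of probability $1/T$. So, for $\mu=F_{K,T}$ or $G_{K,T}$,
\begin{equation}\label{eq:load}
\sum_m|H^\mu_{lm}|\leq\frac{4A_K^2}T\,\1_{\{KT\leq l<3KT\}}\;,\qquad\int y(l)^p\,\mu(\rmd y)\leq(2A_K)^p\,\1_{\{KT\leq l<3KT\}}\;.
\end{equation}

\section{Sums of squares of filtered trawl processes}\label{sec:sq}

In this section we assume \ref{A:seed} and \ref{A:np}. From now on, $C$ denotes a positive constant that may depend on $p$, $M$, $B$, $\lambda_0$, $\varphi$ and on a compact subset of $(1,2)$ containing $\alpha$.

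Let $\tilde X=X-\E X_0$. Set $\xi(j)=\gamma(a_j)-\E\gamma(a_j)$ for $j\geq0$ and $\xi(j)=0$ for $j<0$. Then $\tilde X_t=\sum_k\xi_k(t-k)$, where the $\xi_k$ are independent copies of $\xi$. We write $|\cdot|_1$ and $|\cdot|_2$ for the norms of $\ell^1$ and $\ell^2$. For a real filter $\psi\in\ell^1(\Z)$, set
$$
U=\psi*\tilde X\;,\qquad Z=|\psi*\xi|_2^2\;,
$$
and let $r_U$ be the covariance function of $U$. As was done for partial sums in \cite{DJLS}, we separate the contributions of the different seeds.

\begin{lem}\label{lem:squares}
For every set $\mathcal T$ of at most $n$ consecutive integers and every $x>0$,
$$
\E\Big|\sum_{t\in\mathcal T}(U_t^2-\E U_t^2)\Big|\leq\Big(2n\sum_{|h|<n}r_U(h)^2\Big)^{1/2}+\left(n\,\E[Z^2\1_{\{Z\leq x\}}]\right)^{1/2}+2n\,\E[Z\1_{\{Z>x\}}]\;.
$$
If $\P(Z>z)\leq Cz^{-s}$ for all $z>0$, where $1<s<2$, then the last two terms are $O(n^{1/s})$ for $x=n^{1/s}$.
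\end{lem}

\begin{proof}
Let $\zeta_k=((\psi*\xi_k)(t-k))_{t\in\mathcal T}$. These vectors are independent and centered, and their sum converges in $L^2$ to $(U_t)_{t\in\mathcal T}$. Let $\Sigma_k$ be their covariance matrices and let $\Sigma=\sum_k\Sigma_k$. We have
$$
\sum_{t\in\mathcal T}U_t^2=\sum_{k\neq k'}\langle\zeta_k,\zeta_{k'}\rangle+\sum_k|\zeta_k|_2^2\;.
$$
The first sum is centered, with variance $2\sum_{k\neq k'}\mathrm{tr}(\Sigma_k\Sigma_{k'})\leq2\,\mathrm{tr}(\Sigma^2)$. This gives the first term of the bound.

Let $Z_k=|\psi*\xi_k|_2^2\geq|\zeta_k|_2^2$. For every measurable $g\geq0$, exchanging the sums over $k$ and $t$ gives
$$
\sum_k\E\left[|\zeta_k|_2^2\,g(Z_k)\right]=\#\mathcal T\cdot\E[Zg(Z)]\;.
$$
Thus $\sum_k|\zeta_k|_2^2\1_{\{Z_k\leq x\}}$ has variance at most $n\E[Z^2\1_{\{Z\leq x\}}]$, and $\sum_k|\zeta_k|_2^2\1_{\{Z_k>x\}}$ has mean at most $n\E[Z\1_{\{Z>x\}}]$. This gives the other two terms. The last assertion follows by integrating the tail.
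\end{proof}

\begin{lem}\label{lem:tail}
For all $x,R>0$,
\begin{equation}\label{eq:tail}
\P(Z>x)\leq\frac Cx\sum_{l>R}b_l\,|\psi*s_l|_2^2+C\,R^{-\alpha}\left(\frac{R|\psi|_1^2\wedge R^2|\psi|_2^2}x\right)^{p/2}\;.
\end{equation}
In particular, $\P(Z>x)\leq Cx^{-\alpha}$ if $|\psi|_1\leq2$.
\end{lem}

\begin{proof}
Write $\xi=\xi'+\xi''$, where $\xi''(j)=\xi(j\vee\lfloor R\rfloor)$ for $j\geq0$ and $\xi''(j)=0$ for $j<0$. By \ref{A:seed}, $\E[\xi''(i)\xi''(j)]=\sum_{l>R}b_ls_l(i)s_l(j)$. Hence
$$
\E|\psi*\xi''|_2^2=\sum_{l>R}b_l\,|\psi*s_l|_2^2\;.
$$
The sequence $\xi'$ is supported in $[0,\lfloor R\rfloor)$, and $\E|\xi'(j)|^p\leq C(j+1)^{-\alpha}$. Since $2\alpha/p<1$, Minkowski's inequality gives
$$
\E|\xi'|_2^p\leq C\Big(\sum_{1\leq j\leq R}j^{-2\alpha/p}\Big)^{p/2}\leq CR^{p/2-\alpha}\;.
$$
By the Young and Cauchy--Schwarz inequalities, $|\psi*\xi'|_2^2\leq(|\psi|_1^2\wedge R|\psi|_2^2)\,|\xi'|_2^2$. If $Z>x$, then $|\psi*\xi'|_2^2$ or $|\psi*\xi''|_2^2$ exceeds $x/4$, so~(\ref{eq:tail}) follows from Markov's inequality. For the last assertion, take $R=x$ and use $|\psi*s_l|_2^2\leq4l$.
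\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Upper bounds for second order estimation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:second}(i)]
We have $0\leq r(k)\leq C(1+|k|)^{1-\alpha}$ and $1-\alpha\leq1/\alpha-1$. This settles the case $k\geq n$, where $\hat r_n(k)=0$.

Let $k<n$. A sum of at most $n$ consecutive values of $\tilde X$ has variance at most $Cn^{3-\alpha}$. So $\hat r_n(k)$ is within $Cn^{1-\alpha}$ in $L^1$ of $n^{-1}\sum_{t=1}^{n-k}\tilde X_t\tilde X_{t+k}$. The mean of the latter differs from $r(k)$ by $kr(k)/n\leq Cn^{1-\alpha}$. By polarization, it remains to apply Lemma~\ref{lem:squares} to $U_t=\tilde X_{t+k}\pm\tilde X_t$. By Lemma~\ref{lem:tail}, the last two terms there are at most $Cn^{1/\alpha}$. So is the first, because $r_U(h)=2r(h)\pm(r(h-k)+r(h+k))$ and hence
$$
\sum_{|h|<n}r_U(h)^2\leq C\sum_{j=1}^nj^{2-2\alpha}\leq C\sum_{j=1}^nj^{2/\alpha-2}\leq Cn^{2/\alpha-1}\;.
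$$
Dividing by $n$ gives the result.
\end{proof}

\begin{proof}[Proof of~(\ref{eq:kernel})]
Let $\psi$ be the sequence of Fourier coefficients of
$$
\Psi(\lambda)=(2\beta)^{-1/2}\left\{\varphi\Big(\frac{\lambda-\lambda_0}\beta\Big)+\varphi\Big(\frac{\lambda+\lambda_0}\beta\Big)\right\}\;,\qquad|\lambda|\leq\pi\;.
$$
Then $\hat f_{n,\beta}(\lambda_0)=\int I_n\Psi^2=n^{-1}|\psi*Y|_2^2$. Moreover $\sum_k\psi_k=0$, $|\psi|_2^2=1/(2\pi)$ and $|\psi_k|\leq C\beta^{1/2}(1+\beta|k|)^{-3}$.

\emph{Edge effects.} We have $U_t=\sum_k\psi_k(X_{t-k}-\bar X_n)$. So the difference between $(\psi*Y)_t$ and $U_t\1_{\{1\leq t\leq n\}}$ only involves indices with $|k|\geq k_t:=|t-1|\wedge|t-n|$. Its $L^2$ norm is at most $C\beta^{-1/2}(1+\beta k_t)^{-2}$, and both variables have $L^2$ norm at most $C\beta^{-1/2}$. Summing over $t$, we get
$$
\E\Big|\hat f_{n,\beta}(\lambda_0)-\frac1n\sum_{t=1}^nU_t^2\Big|\leq Cn^{-1}\beta^{-2}\;.
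$$

\emph{Bias.} We have $\sum_llb_l\min(2,l|x|)\leq C|x|^{\alpha-1}$. So, by~(\ref{eq:rf}), the derivative of $f$ is H\"older of order $\alpha-1$ on $[\lambda_0/2,\pi]$, uniformly over the class. As $\varphi$ is even, $\E U_t^2=\int f\Psi^2$ is within $C\beta^\alpha$ of $f(\lambda_0)$.

\emph{Fluctuations.} First, $\sum_hr_U(h)^2=2\pi\int f^2\Psi^4\leq C/\beta$. Next, $\Psi$ vanishes on $(-\lambda_0/2,\lambda_0/2)$, so Parseval's identity gives $|\psi*s_l|_2^2\leq C$ for all $l$. We apply~(\ref{eq:tail}) with $R=x^{1/(2\kappa)}$, for which $(R^2/x)^{p/2}=1/x$. This yields
$$
\P(Z>x)\leq Cx^{-s}\;,\qquad s=1+\frac\alpha{2\kappa}\in(1,2)\;.
$$
By Lemma~\ref{lem:squares}, $n^{-1}\sum_{t=1}^nU_t^2$ is within $C(n\beta)^{-1/2}+Cn^{1/s-1}$ of its mean in $L^1$. Finally, $1-1/s=\alpha/(\alpha+2\kappa)$.
\end{proof}

\subsection{Upper bounds for the memory parameter}

Both estimators of $d$ are functions of the empirical variogram
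$$
V_n(k)=2(\hat r_n(0)-\hat r_n(k))=\frac1n\sum_{t\in\Z}(Y_{t+k}-Y_t)^2=\int_{-\pi}^\pi I_n(\lambda)\,|1-\rme^{\rmi k\lambda}|^2\,\rmd\lambda\;,
$$
which estimates $V(k)=2(r(0)-r(k))$. For $x\geq1$, set
$$
q=1+\alpha/\kappa\;,\qquad\Phi_\alpha(x)=\Big(1+\int_1^{x^{1/q}}z^{1-q}\,\rmd z\Big)^{1/2}\;.
$$
The function $\Phi_\alpha$ is increasing. Changing $\alpha$ by at most $1/\ln n$ changes the powers in its definition by bounded factors when $x\leq n$. Computing the integral at $\alpha_0$, we find that, for large $n$,
\begin{equation}\label{eq:Phi}
x^{-1/2}\Phi_\alpha(x)\leq C_{\alpha_0}\,\rho_{\alpha_0}(x)\qquad\text{if }2\leq x\leq n\text{ and }|\alpha-\alpha_0|\leq1/\ln n\;.
\end{equation}

\begin{prop}\label{prop:vario}
Assume \ref{A:seed} and \ref{A:np}. If $1\leq k\leq n^{1/\alpha}$ and $N=nk^{-\alpha}$, then
\begin{equation}\label{eq:vario1}
\E|V_n(k)-V(k)|\leq C\,k^{1-\alpha}N^{-1/2}\Phi_\alpha(N)\;.
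\end{equation}
Moreover, for all $k\geq1$,
\begin{equation}\label{eq:vario2}
\E|V_n(k)-V(k)|\leq C\,k^d\,n^{-1/2}\Phi_\alpha(n)\;.
\end{equation}
\end{prop}

\begin{proof}
Let $U_t=X_{t+k}-X_t$. Then $V_n(k)-V(k)$ is within $Ck/n=Ck^{1-\alpha}/N$ in $L^1$ of $n^{-1}\sum_{t=1}^{n-k}(U_t^2-\E U_t^2)$. So~(\ref{eq:vario1}) follows if each term in Lemma~\ref{lem:squares} is at most $CkN^{1/2}\Phi_\alpha(N)$.

The bound on $r$ gives $\sum_{|h|\leq2k}|r_U(h)|\leq Ck^{2-\alpha}$. For $h>2k$,~(\ref{eq:rf}) gives
$$
|r_U(h)|=\sum_{|i|<k}(k-|i|)\,b_{h+i}\leq Ck^2h^{-\alpha-1}\;.
$$
Since $r_U$ is bounded, $n\sum_hr_U(h)^2\leq Cnk^{2-\alpha}=Ck^2N$. This deals with the first term.

The filter satisfies $|\psi|_1=2$ and $|\psi*s_l|_2^2\leq2k$. We apply both assertions of Lemma~\ref{lem:tail} at $x=kz$, the first with $R=kz^{1/\kappa}$, and obtain
$$
\P(Z>kz)\leq Ck^{-\alpha}\,(z^{-\alpha}\wedge z^{-q})\;,\qquad z>0\;.
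$$
Let $z_0=N^{1/q}$. Integrating this tail gives
$$
n\,\E[Z^2\1_{\{Z\leq kz_0\}}]\leq Ck^2N\Phi_\alpha(N)^2\;,\qquad n\,\E[Z\1_{\{Z>kz_0\}}]\leq CkNz_0^{1-q}=Ckz_0\;.
$$
We have $\Phi_\alpha(N)^2\geq1+(z_0-1)z_0^{1-q}\geq z_0^{2-q}$, that is, $z_0\leq N^{1/2}\Phi_\alpha(N)$. This proves~(\ref{eq:vario1}).

Since $k^{1-\alpha}N^{-1/2}=k^dn^{-1/2}$, we get~(\ref{eq:vario2}) for $k\leq n^{1/\alpha}$. For larger $k$ we have $n^{1/\alpha-1}\leq k^dn^{-1/2}$, and we use Theorem~\ref{th:second}(i).
\end{proof}

For $0<t<1$, the classical formula for the Fourier coefficients of $|1-\rme^{\rmi\lambda}|^{2t}$, and the fact that this function vanishes at $0$, give
\begin{equation}\label{eq:w}
|1-\rme^{\rmi\lambda}|^{2t}=\sum_{k\geq1}w_k(t)\,|1-\rme^{\rmi k\lambda}|^2\;,\qquad w_k(t)=\frac{\sin(\pi t)\,\Gamma(1+2t)}\pi\,\frac{\Gamma(k-t)}{\Gamma(k+1+t)}\;.
\end{equation}
By Stirling's formula and the logarithmic growth of $\Gamma'/\Gamma$, we have, uniformly for $t$ in a compact subset of $(0,1)$,
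\begin{equation}\label{eq:wb}
C^{-1}k^{-1-2t}\leq w_k(t)\leq Ck^{-1-2t}\;,\qquad|w_k'(t)|\leq Ck^{-1-2t}\ln(\rme k)\;.
\end{equation}
Comparing~(\ref{eq:w}) with~(\ref{eq:rf}), we see that \ref{A:p} means $b_l=c\,w_l(\alpha/2)$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:whittle}]
By~(\ref{eq:w}), $Q_n(t)=\sum_kw_k(t)V_n(k)$ for $t\in(0,1/2]$. Set
$$
Q(t)=\sum_kw_k(t)V(k)=\frac c{2\pi}\int_{-\pi}^\pi|1-\rme^{\rmi\lambda}|^{2(t-d)}\,\rmd\lambda\;.
$$
Then $Q'(d)=0$ and $Q''\geq1/C$ on $(0,1/2]$. By~(\ref{eq:vario2}),~(\ref{eq:wb}) and~(\ref{eq:Phi}), for $t\in[3d/4,1/2]$,
$$
\E|Q_n'(t)-Q'(t)|\leq Cn^{-1/2}\Phi_\alpha(n)\sum_kk^{-1-d/2}\ln(\rme k)\leq C\,C_{\alpha_0}\,\rho_{\alpha_0}(n)\;.
$$
Let $0<x\leq(d/4)\wedge(1/2-d)$. The function $Q_n$ is convex, so $|\hat d_n-d|>x$ implies $Q_n'(d+x)\leq0$ or $Q_n'(d-x)\geq0$. On the other hand, $Q'(d+x)\geq x/C$ and $Q'(d-x)\leq-x/C$. Markov's inequality gives $\P(|\hat d_n-d|>x)\leq C\,C_{\alpha_0}\,\rho_{\alpha_0}(n)/x$, uniformly over $\mathcal P_n$.
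\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:semi}]
Under \ref{A:sp}, uniformly over the class,
$$
r(T)-r(2T)=\sum_{T\leq j<2T}a_j=c\,\frac{1-2^{1-\alpha}}{\alpha-1}\,T^{1-\alpha}\,(1+O(1/T))\;.
$$
Let $T=T_n$ or $2T_n$. By~(\ref{eq:vario1}) and~(\ref{eq:Phi}), $\hat r_n(T)-\hat r_n(2T)=(V_n(2T)-V_n(T))/2$ estimates this quantity with a relative error that is $O(\rho_{\alpha_0}(nT_n^{-\alpha_0}))$ in $L^1$. In each of the three cases, the definition of $T_n$ gives
\begin{equation}\label{eq:Tn}
\rho_{\alpha_0}(nT_n^{-\alpha_0})\asymp1/T_n\;,\qquad nT_n^{-\alpha_0}\geq\sqrt n\;.
\end{equation}
So the ratio that defines $\check d_{n,T_n}$ equals $2^{2d-1}(1+O_\P(1/T_n))$, uniformly over $\mathcal P_n$.
\end{proof}

\subsection{Lower bounds for second order estimation}

We use Le Cam's two point argument in the following form. If two laws $\P_0$, $\P_1$ of the sample, with parameters $\vartheta_0$, $\vartheta_1$, satisfy $\tv(\P_0,\P_1)\leq1/4$, then every estimator satisfies
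\begin{equation}\label{eq:lecam}
\max_{i=0,1}\P_i\left(|\tilde\vartheta_n-\vartheta_i|\geq|\vartheta_1-\vartheta_0|/2\right)\geq3/8\;.
\end{equation}
Indeed, the two events cover the sample space.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:second}]
Let $a^0_j=(j+1)^{-\alpha}$, so that $l^{-\alpha-1}/8\leq b^0_l\leq2l^{-\alpha-1}$.

(i) Let $b^1_l=b^0_l$ for $l\leq L$ and $b^1_l=b^0_l/2$ for $l>L$. Use Poisson seeds, that is, $\mu^0=\mu^1=0$ and $W=0$. Then $\Delta_n\leq C(nL^{-\alpha}+L^{1-\alpha})$. This is at most $1/16$ if $L=\lceil C_1n^{1/\alpha}\rceil$ with $C_1$ large. By~(\ref{eq:rf}), the two values of $r(k)$ differ by at least $L^{1-\alpha}/C$ once $L\geq2k$. We conclude by Lemma~\ref{lem:exchange} and~(\ref{eq:lecam}).

(ii) Let $L\leq n$ be a large integer and $c_0>0$ a small constant. Set
$$
A=\lceil L^{2/(p-2)}\rceil\;,\qquad y(j)=A\,\1_{\{L\leq j<2L,\ \cos(j\lambda_0)\geq0\}}\;,\qquad z=c_0L^{-\alpha-2}A^{-2}\;,\qquad\mu=z\,\delta_y\;.
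$$
The function $r_\mu(k)=z\sum_jy(j)y(j+|k|)$ takes values in $[0,c_0L^{-\alpha-1}]$ and vanishes for $|k|\geq L$. Moreover, $h^\mu(T)=r_\mu(T-1)-2r_\mu(T)+r_\mu(T+1)$. Define
$$
a^1_j=a^0_j+r_\mu(j)-r_\mu(j+1)\;,\qquad\text{so that}\quad b^1=b^0+h^\mu\quad\text{and}\quad r^1=r^0+r_\mu\;.
$$
For small $c_0$ we have $|h^\mu|\leq b^0/2$. So $a^1$ is strictly decreasing and satisfies \ref{A:np} with $B=3$. The inequality $x_+\geq(x^2+x)/2$ on $[-1,1]$ gives $\sum_jy(j)\cos(j\lambda_0)\geq A(L/4-C)$. Hence, for large $L$,
\begin{equation}\label{eq:gap}
f^1(\lambda_0)-f^0(\lambda_0)=\frac z{2\pi}\Big|\sum_jy(j)\rme^{\rmi j\lambda_0}\Big|^2\geq c_0L^{-\alpha}/C\;.
\end{equation}
We now equip $a^0$ and $a^1$ with seeds in two ways.

\emph{Count seeds.} Let $\mu^0=0$, $\mu^1=\mu$ and $W_{lm}=|H^\mu_{lm}|$ for $l\neq m$. The ranges of the two pairs lie in $[L,2L]$. We have $W_l\leq zA^2L=c_0L^{-\alpha-1}$ and $zA^p\leq2^pc_0L^{-\alpha}$. So $(\mu^i,W)$ fits $a^i$ for small $c_0$. The first sum in~(\ref{eq:Delta}) vanishes, and therefore
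$$
\Delta_n\leq(n+L)z\leq2c_0\,nL^{-\alpha-2\kappa}\;.
$$
Take $L=\lceil n^{1/(\alpha+2\kappa)}\rceil$ and $c_0\leq1/32$. Then~(\ref{eq:lecam}) and~(\ref{eq:gap}) give the lower rate $n^{-\alpha/(\alpha+2\kappa)}$.

\emph{Brownian seeds.} The two samples are centered Gaussian vectors whose covariance matrices satisfy $\Sigma_1\geq\Sigma_0\geq b^0_1\,\mathrm{Id}$. Let $\tau_i\geq0$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The Kullback--Leibler divergence is
$$
\frac12\sum_i(\tau_i-\ln(1+\tau_i))\leq\frac14\sum_i\tau_i^2\leq Cn\sum_kr_\mu(k)^2\leq Cc_0^2\,nL^{-2\alpha-1}\;.
$$
Take $L=\lceil n^{1/(2\alpha+1)}\rceil$ and $c_0$ small. Pinsker's inequality,~(\ref{eq:lecam}) and~(\ref{eq:gap}) give the lower rate $n^{-\alpha/(2\alpha+1)}$.
\end{proof}

\subsection{Lower bounds for the memory parameter}

Changing $d$ changes the rates $b_T$ of sessions of all lengths. We compensate for each length $T\leq n$ with bursts that flicker at the time scale $T$.

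\begin{prop}\label{prop:two}
Let $\alpha\in(1,2)$ and $D\geq1$. The following holds for all sufficiently small $\eta>0$. Let $T_0=T_0(n)$ be positive integers with $N:=nT_0^{-\alpha}\geq\sqrt n$, and set
$$
\epsilon=\eta\,\rho_\alpha(N)\;,\qquad\ell_T=\ln(\rme T/T_0)\;.
$$
Let $a^0$ and $a^1$ be trawl sequences, depending on $n$, such that $\sum_{T>n}T(b^0_T+b^1_T)\to0$ and, for large $n$,
\begin{align}
b^i_l&\geq l^{-\alpha-1}/D\;,&&l\geq1\;,\ i=0,1\;,\label{eq:c1}\\
|b^1_T-b^0_T|&\leq D\,\epsilon\,\ell_T\,T^{-\alpha-1}\1_{\{T\geq T_0\}}\;,&&T\leq n\;.\label{eq:c2}
\end{align}
Then, for large $n$, there are pairs $(\mu^0,W)$ and $(\mu^1,W)$ which fit every trawl sequence satisfying~(\ref{eq:c1}), and for which $\Delta_n\leq1/16$.

If $\alpha<\kappa$, then the ranges of these pairs eventually avoid any given finite set, and $\|\sigma(\mu^i,W)\|\to0$. The same $\eta$ can be used for all $\alpha$ in a compact subset of $(1,\kappa)$.
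\end{prop}

\begin{proof}
Constants may now depend on $D$, but not on $\eta$. We use repeatedly that $\sum_{T\geq T_0}T^{-s}\ell_T^j=O(T_0^{1-s})$ for fixed $s>1$ and $j$, and that $\epsilon\ln^3n\to0$.

\medskip\noindent\textbf{Case $\alpha>\kappa$.} Take $\mu^0=\mu^1=0$ and $W=0$. By~(\ref{eq:c1}) and~(\ref{eq:c2}),
$$
\Delta_n\leq Cn\epsilon^2\sum_{T\geq T_0}T^{-\alpha-1}\ell_T^2+4\sum_{T>n}T(b^0_T+b^1_T)\leq C\eta^2+o(1)\;.
$$

\medskip\noindent\textbf{Construction for $\alpha\leq\kappa$.} For $T_0\leq T\leq n$, let $\mathcal K_T$ be a finite non-empty set of powers of two, to be chosen below. For $K\in\mathcal K_T$ and a small constant $c_0$, set
$$
z_{K,T}=\frac{c_0}{\ell_T^2\,T^{\alpha+1}K^{\alpha+\kappa}}\;,\qquad\theta_{K,T}=\frac{b^1_T-b^0_T}{\#\mathcal K_T\cdot z_{K,T}\,KA_K^2}\;.
$$
By~(\ref{eq:AK}) and~(\ref{eq:c2}),
\begin{equation}\label{eq:theta}
|\theta_{K,T}|\leq\frac{D\,\epsilon\,\ell_T^3\,K^\alpha}{c_0\,\#\mathcal K_T}\;.
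\end{equation}
Our choice of $\mathcal K_T$ will make this at most $1$. Define
$$
\mu^1=\sum_{T=T_0}^n\sum_{K\in\mathcal K_T}z_{K,T}\left(\frac{1+\theta_{K,T}}2\,G_{K,T}+\frac{1-\theta_{K,T}}2\,F_{K,T}\right)\;.
$$
Define $\mu^0$ in the same way with $-\theta_{K,T}$, and set $W_{lm}=|H^{\mu^0}_{lm}|+|H^{\mu^1}_{lm}|$ for $l\neq m$.

We check~(\ref{eq:fit}). Given $l$ and $T$, at most two powers of two satisfy $KT\leq l<3KT$. Also $\sum_{T\geq T_0}T^{-1}\ell_T^{-2}\leq2$. So~(\ref{eq:AK}) and~(\ref{eq:load}) give
\begin{align*}
W_l&\leq Cc_0\sum_{T}\frac1{T\ell_T^2}\sum_{K\in\mathcal K_T}(KT)^{-\alpha-1}\1_{\{KT\leq l<3KT\}}\leq Cc_0\,l^{-\alpha-1}\;,\\
\int y(l)^p\,\mu^i(\rmd y)&\leq Cc_0\sum_{T}\frac1{T\ell_T^2}\sum_{K\in\mathcal K_T}(KT)^{-\alpha}\1_{\{KT\leq l<3KT\}}\leq Cc_0\,l^{-\alpha}\;.
\end{align*}
A sequence satisfying~(\ref{eq:c1}) has $a_l\geq\sum_{l<m\leq2l}b_m\geq l^{-\alpha}/(8D)$. We can therefore fix $c_0$, depending only on $p$ and $D$, so that both pairs fit all such sequences.

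By~(\ref{eq:hGF}) and the definition of $\theta_{K,T}$,
$$
h^{\mu^1}(T)-h^{\mu^0}(T)=(b^1_T-b^0_T)\,\1_{\{T\leq n\}}\;.
$$
So the first term in~(\ref{eq:Delta}) is at most $4\sum_{T>n}T(b^0_T+b^1_T)=o(1)$. For the second we use the subadditivity of $(\sqrt x-\sqrt{x'})^2$, and obtain
\begin{equation}\label{eq:Delta2}
\Delta_n\leq2\sum_{T=T_0}^n\sum_{K\in\mathcal K_T}(n+KT)\,z_{K,T}\,\theta_{K,T}^2+o(1)\;.
\end{equation}

\medskip\noindent\textbf{Case $\alpha=\kappa$.} Let $\mathcal K_T$ be the set of powers of two in $[1,N^{1/8}]$, so that $\#\mathcal K_T\geq(\ln N)/8$. The right-hand side of~(\ref{eq:theta}) is at most $C\epsilon N^{1/4}\ln^3n$, which tends to $0$. Moreover
$$
z_{K,T}\,\theta_{K,T}^2\leq C\epsilon^2\,\ell_T^4\,T^{-\alpha-1}/(\#\mathcal K_T)^2\;.
$$
Thus~(\ref{eq:Delta2}) gives $\Delta_n\leq C\epsilon^2N/\ln N+o(1)=C\eta^2+o(1)$.

\medskip\noindent\textbf{Case $\alpha<\kappa$.} Let $\mathcal K_T=\{K_T\}$, where $K_T$ is the largest power of two such that $D\epsilon\ell_T^3K_T^\alpha\leq c_0$. It exists for large $n$, and $\min_TK_T\to\infty$. By maximality, $K_T^{-\alpha}\leq C\epsilon\ell_T^3$. Hence
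\begin{align*}
n\sum_Tz_{K_T,T}&\leq Cn\,\epsilon^{1+\kappa/\alpha}\sum_{T\geq T_0}T^{-\alpha-1}\ell_T^9\leq CN\epsilon^{1+\kappa/\alpha}=C\eta^{1+\kappa/\alpha}\;,\\
\sum_TK_TT\,z_{K_T,T}&\leq C\epsilon\sum_{T\geq T_0}T^{-\alpha}\ell_T\leq C\epsilon\;.
\end{align*}
As $|\theta_{K_T,T}|\leq1$, we get $\Delta_n\leq C\eta^{1+\kappa/\alpha}+o(1)$. The constant $C$ is uniform for $\alpha$ in a compact subset of $(1,\kappa)$. The ranges of the pairs lie in $[\min_TK_T,\infty)$, and
$$
\|\sigma(\mu^i,W)\|\leq\|\mu^i\|+5\sum_llW_l\leq C\epsilon+C\sum_{l\geq\min_TK_T}l^{-\alpha}\longrightarrow0\;.
$$

In all three cases, $\Delta_n\leq1/16$ for small $\eta$ and large $n$.
\end{proof}

Let $a^{(\alpha)}$ denote the trawl sequence with $b_l=w_l(\alpha/2)$, which gives the spectral density $f_{1-\alpha/2}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:whittle}]
We apply Proposition~\ref{prop:two} with $\alpha=\alpha_0$, $T_0=1$, $a^0=a^{(\alpha)}$ and $a^1=a^{(\alpha-\epsilon)}$. Since $n^\epsilon\to1$, its hypotheses follow from~(\ref{eq:wb}). The constant $D$ does not depend on $\eta$, and is uniform for $\alpha$ in a compact subset of $(1,2)$. Lemmas~\ref{lem:seed} to~\ref{lem:exchange} give two processes of $\mathcal P_n$, with count seeds and $c=1$, whose samples are at distance at most $1/4$ in total variation. Their memory parameters differ by $\epsilon/2=\eta\rho_{\alpha_0}(n)/2$. We conclude by~(\ref{eq:lecam}).
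\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:semi}]
We apply Proposition~\ref{prop:two} with $\alpha=\alpha_0$ and $T_0=T_n$. By~(\ref{eq:Tn}), $\epsilon\asymp\eta/T_0$, and we take $\eta$ so small that $\epsilon T_0\leq1$. Let $a^i_j=g_i(j+1)$, where
$$
g_0(x)=x^{-\alpha}\;,\qquad g_1(x)=x^{-\alpha}\,(1\vee(x/T_0))^\epsilon\;.
$$
Let $c=T_0^{-\epsilon}$, which tends to $1$. For $x\geq T_0$ we have $g_1(x)=cx^{-\alpha+\epsilon}$. For $1\leq x\leq T_0$,
$$
0\leq g_1(x)-cx^{-\alpha+\epsilon}\leq\epsilon\ln(T_0/x)\,x^{-\alpha}\leq x^{-\alpha-1}\;.
$$
So $a^0$ and $a^1$ satisfy \ref{A:sp}, with exponents $\alpha$ and $\alpha-\epsilon$.

For $x\neq T_0$ we have $-g_i'(x)\geq(\alpha-\epsilon)x^{-\alpha-1}$, which gives~(\ref{eq:c1}). The function $g_1-g_0$ vanishes on $[1,T_0]$, and $|g_1'(x)-g_0'(x)|\leq C\epsilon\,x^{-\alpha-1}\ln(\rme x/T_0)$ on $(T_0,n+1]$. This gives~(\ref{eq:c2}). Finally $b^i_T\leq2T^{-\alpha+\epsilon-1}$, so $\sum_{T>n}T(b^0_T+b^1_T)\to0$. We conclude as in the previous proof.
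\end{proof}

\subsection{A single process: proof of Theorem~\ref{th:fixed}}

Choose $D$ and $\eta$ as in the proof of the lower bound in Theorem~\ref{th:whittle}, uniformly over the closure of $I$. By~(\ref{eq:wb}), we may assume that $a^{(\alpha')}$ satisfies~(\ref{eq:c1}) with exponent $\alpha$ whenever $\alpha'\leq\alpha$ both belong to $I$. Pairs constructed for the exponent $\alpha$ therefore still fit when the exponent decreases.

Start from any $\alpha_0\in I$. We construct inductively sample sizes $n_1<n_2<\cdots$, exponents $\alpha_k\in I$, and pairs $(\mu_k,W^{(k)})$ with disjoint ranges. We write
$$
\nu_k=\nu_{a^{(\alpha_k)}}+\sum_{1\leq j\leq k}\sigma(\mu_j,W^{(j)})\;,\qquad d_k=1-\alpha_k/2\;,\qquad\epsilon_k=\eta\,\rho_{\alpha_{k-1}}(n_k)\;.
$$
At step $k$, apply Proposition~\ref{prop:two} with $n=n_k$ and $T_0=1$ to the sequences $a^{(\alpha_{k-1})}$ and $a^{(\alpha_{k-1}-\epsilon_k)}$. If $n_k$ is large, the ranges of the two new pairs do not meet those of the earlier ones. Adding the earlier pairs to both new pairs then preserves~(\ref{eq:fit}), and does not increase $\Delta_{n_k}$. By Lemma~\ref{lem:exchange} and~(\ref{eq:lecam}), one of the two resulting candidates for $(\alpha_k,\nu_k)$ satisfies
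\begin{equation}\label{eq:stage}
\P^{n_k}_{\nu_k}\left(|\tilde d_{n_k}-d_k|\geq\epsilon_k/4\right)\geq3/8\;.
\end{equation}
We select that candidate. By~(\ref{eq:wb}), the map $\alpha\mapsto\nu_{a^{(\alpha)}}$ is continuous for $\|\cdot\|$. With the last part of Proposition~\ref{prop:two}, this shows that both candidates tend to $\nu_{k-1}$ in this norm as $n_k\to\infty$. We may thus take the $n_k$ so large that $\alpha_0-2\epsilon_1\in I$ and, for $k\geq2$,
$$
\epsilon_k\leq\epsilon_{k-1}/8\;,\qquad(n_{k-1}+1)\,\|\nu_k-\nu_{k-1}\|\leq2^{-k}/64\;.
$$

The sequence $(\alpha_k)$ is non-increasing, and converges to some $\alpha\in I$. All the pairs fit $a^{(\alpha)}$. By Lemma~\ref{lem:insert}, the measure $\nu=\nu_{a^{(\alpha)}}+\sum_k\sigma(\mu_k,W^{(k)})$ is admissible for $a^{(\alpha)}$. It defines a trawl process with a count seed satisfying \ref{A:seed} and with spectral density $f_d$, $d=1-\alpha/2$.

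Since $\nu$ is the pointwise limit of the $\nu_k$, we have $(n_k+1)\|\nu-\nu_k\|\leq1/64$ for $k\geq1$. So~(\ref{eq:tv}) gives $\tv(\P^{n_k}_\nu,\P^{n_k}_{\nu_k})\leq1/8$. Also $|d-d_k|\leq\frac12\sum_{j>k}\epsilon_j\leq\epsilon_k/8$. With~(\ref{eq:stage}), we obtain
$$
\P^{n_k}_\nu\left(|\tilde d_{n_k}-d|\geq\epsilon_k/8\right)\geq1/4\qquad\text{for all }k\geq1\;.
$$
Finally $0\leq\alpha_{k-1}-\alpha\leq2\epsilon_k=o(1/\ln n_k)$, so that $\epsilon_k\sim\eta\,n_k^{-\alpha/(\alpha+\kappa)}$. The theorem follows with $\eta_0=\eta/16$.\qed

\section{Conclusion}\label{sec:concl}

Under \ref{A:seed}, the empirical covariances, the smoothed periodogram and, in the ARFIMA$(0,d,0)$ model, the Whittle estimator converge at the best possible rates. These rates improve on the bounds of \cite{DRR}, but can be polynomially slower than for Gaussian processes with the same spectrum. The lower bounds remain valid over any larger class, for instance with more spectral parameters, or with seeds whose covariance is only equivalent to $u\wedge v$ at the origin. A central limit theorem for $d$ at the rate $\sqrt n$, valid over the whole long memory range, must therefore assume more than \ref{A:seed} with a fixed $p$.

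Our upper bounds are proved for the exact covariance $u\wedge v$ and for non-increasing trawl sequences. As stated, they do not cover the mixed Poisson and binomial seeds of \cite{DRR}, whose covariance contains an additional multiple of $uv$. We have also not determined whether the broadband Whittle estimator of \cite{DRR}, with a growing number of parameters, attains the rate of Theorem~\ref{th:semi}.

\end{document}
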